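# The Price of a Noisy Agent: Tight Approximation Bounds for Decision-Theoretic Assistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden-goal MDPs (HGMDPs) model an assistant that helps an agent without knowing which of $K$ goals it pursues. Optimal assistance is PSPACE-hard. We determine how well the optimal expected cost can be approximated in quasi-polynomial time when mistakes are recoverable. For deterministic agents in stochastic environments, the best ratio is $\Theta(\log K/\log\log K)$, which is less than the number of halvings needed to identify the goal. For stochastic agents it is $\Theta(\log^2K/\log\log K)$. Noise therefore costs a factor of $\Theta(\log K)$, even when each random choice of the agent is a nearly fair coin. The upper bounds do not depend on the horizon, the number of states or the goal distribution. The lower bounds assume only that NP has no randomized subexponential-time algorithms.

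## 1. Introduction

An assistant has to discover what its user wants while helping to bring it about. Fern, Natarajan, Judah, and Tadepalli (2014) formalized this task as the HGMDP and proved it PSPACE-complete. They also proved that a myopic assistant has logarithmic regret in the restricted helper action model, where the assistant's actions never hurt. They left general HGMDPs without a performance guarantee and called for tractable classes.

We study the class in which no mistake leaves the assistant much worse off than at the start, for example because the task can be restarted. Two logarithmic losses appear to stand in the way. Finding an informative course of action is a covering problem that is hard to approximate, and about $\log K$ informative experiments may be needed to learn the goal. Existing analyses of adaptive routing multiply such losses (Gupta, Nagarajan, & Ravi, 2017). We show that whether they must be multiplied depends on the agent.

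Our first contribution is a lower bound for stochastic agents. We construct an agent whose slight biases defeat every efficient plan but leave an optimal plan unharmed. The biases carry information about the goal, yet that information is useless until $\Omega(\log K)$ bits have accumulated.

Our second contribution is an assistant for deterministic agents with a sublogarithmic ratio. It rests on a rounding inequality: whatever a rounded plan loses in the probability of observing something, it regains in how much the observation reveals.

Our third contribution is a matching upper bound for stochastic agents. It requires no statistical separation between the goals.

Section 2 gives the model and the main theorem. Section 3 proves the lower bounds and Section 4 the upper bounds. Sections 5 and 6 discuss related work and open questions.

## 2. Hidden Goal Markov Decision Processes

We use the cost form of the model, seen from the assistant's side. An HGMDP has finite sets of states and actions, a start state $s_0$, a terminal state $\bot$, and a set $G$ of $K\ge4$ goals with a positive prior $\mu$. A goal $g\sim\mu$ is drawn once and hidden. Action $a$ in state $s$ costs $c(s,a)>0$ and leads to an observed state drawn from $P_g(\cdot\mid s,a)$. The agent's turn is a state with a dummy action, whose successor records the agent's choice. All data are explicit rationals, of total size $n$.

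**Definition 1.** *An HGMDP is* noiseless *if, for each $(s,a)$, either $P_g(\cdot\mid s,a)$ is the same for all $g$ or it is a point mass for every $g$.*

A deterministic agent in any goal-independent stochastic environment gives a noiseless HGMDP.

Policies may be randomized and history dependent. Let $C^\pi_g(s)$ be the expected cost for policy $\pi$ to reach $\bot$ from $s$ under goal $g$. Let $S_g$ be the set of states reachable from $s_0$ under $g$. Define

$$\mathrm{OPT}=\inf_\pi\sum_g\mu_g\,C_g^\pi(s_0),\qquad \mathrm{OPT}^+=\inf_\pi\sum_g\mu_g\max_{s\in S_g}C_g^\pi(s).$$

**Definition 2.** *An HGMDP is* recoverable *if $\mathrm{OPT}^+\le2\,\mathrm{OPT}<\infty$.*

This holds whenever OPT is finite and every nonterminal state offers a restart action costing at most OPT.

An assistant has *ratio* $R$ if its expected cost is at most $R\cdot\mathrm{OPT}$. It is *efficient* if its first $t$ actions take expected time $\mathrm{poly}(t)\exp(\mathrm{polylog}\,n)$ to compute.

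**Theorem 1.** *On recoverable HGMDPs, efficient assistants achieve the ratios*

$$O\!\left(\frac{\log K}{\log\log K}\right)\ \textit{in the noiseless case},\qquad O\!\left(\frac{\log^2K}{\log\log K}\right)\ \textit{in general}.$$

*Neither $O$ can be replaced by $o$ unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$.*

Three features of the formulation deserve comment.

- **Recoverability.** Some such condition is necessary. In Theorem 1 of Fern et al. (2014), charge an exponentially large cost when the goal clause ends up false. Approximating OPT within any polynomial factor is then PSPACE-hard. Our upper bounds hold for every HGMDP when measured against $\mathrm{OPT}^+$.
- **Known costs.** Costs do not depend on the goal, as with clicks or elapsed time. The goal may affect the dynamics and termination arbitrarily.
- **The benchmark.** We compare total cost with that of the best assistant having the same information. We do not approximate regret relative to an oracle.

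## 3. Complexity Results on Recoverable HGMDPs

We reduce from Label Cover. An instance is a bipartite graph with $m$ edges, a left alphabet $\Sigma'$, a right alphabet $\Sigma$, and a map $\varphi_e:\Sigma'\to\Sigma$ for each edge. A labeling satisfies $e$ if $\varphi_e$ maps its left label to its right label. For alphabets of constant size, it is NP-hard to distinguish *yes* instances, where all edges can be satisfied, from *no* instances, where at most half can (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998).

The recursive composition below follows Halperin and Krauthgamer (2003). The biased agent and the secret key are the added ingredients.

### 3.1 The Construction

Fix $\varepsilon\in(0,1/2]$, let $m$ be large, and put

$$d=\lceil m^{\varepsilon/2}\rceil^2,\qquad \lambda=100\,d\,\lceil\log_2m\rceil,\qquad \theta_i=\frac{32}{i+\sqrt d}\quad(1\le i\le d).$$

A goal is a tuple $(e_1,\dots,e_d,z)$ of $d$ edges and a key $z\in\mathbb F_2^\lambda$. The prior is uniform.

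A *tour* is a depth-first traversal of a tree of height $d$ in which each internal node has $2m$ children. An internal node $x$ is processed as follows.

1. The environment displays independent uniform vectors $r_\beta\in\mathbb F_2^\lambda$, one for each $\beta\in\Sigma$. They define the *secret signs* $\chi_x(\beta)=(-1)^{\langle r_\beta,z\rangle}$.
2. For each left vertex, the assistant picks a label $\alpha$. Then, for each edge $e$ at that vertex, the **agent** picks a sign $\omega$, and the tour visits a child tagged $(e,\varphi_e(\alpha),\omega)$.
3. For each right vertex, the assistant picks a label $\beta$. Then, for each edge $e$ at that vertex, the **assistant** picks a sign $\omega$, and the tour visits a child tagged $(e,\beta,\omega)$.

The root is *live*. If $x$ has height $i$, its child tagged $(e,\beta,\omega)$ is live when $x$ is live, $e=e_i$, and $\omega=\chi_x(\beta)$. The agent ends the episode on reaching a live leaf. An unsuccessful tour returns to $s_0$.

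In step 2, if $x$ is live and $e=e_i$, the agent makes a *biased choice*: it picks $\omega$ with probability

$$\tfrac12\bigl(1-\theta_i\,\omega\,\chi_x(\varphi_e(\alpha))\bigr).$$

Its other signs are fair coins. This defines the *biased instance*. In the *fair instance* all its signs are fair coins, so that instance is noiseless.

Starting a tour costs 1. All other steps have a common cost $1/O((2m)^d)$, chosen so that a tour costs at most 2. A restart is always available at that small cost, so both instances are recoverable. The state is the recursion stack, which together with the goal determines the agent's behavior. Thus

$$\log n=O(d\lambda),\qquad\log K=\Theta(d\log m),\qquad\log\log K=\Theta_\varepsilon(\log m).\tag{1}$$

For a yes instance, use a satisfying labeling at every node. In step 3, answer each edge with the opposite of the agent's sign for that edge. Every live internal node then has exactly one live child, so $\mathrm{OPT}\le2$.

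### 3.2 Analysis of No Instances

Fix a no instance and an assistant, which we may take to be deterministic. We bound its probability of success in $N\le d\lambda$ tours. We may assume that it completes every tour, since it could finish an abandoned tour arbitrarily and ignore what it sees. We also let the process continue past live leaves without informing the assistant. Call this the *real game*.

In the *ideal game*, the secret signs of all nodes in all tours are replaced by independent fair signs. The vectors $r_\beta$ are still displayed.

**Lemma 1.** *In the ideal game for the biased instance, the expected number of live nodes of height $i$ in any one tour is at most $\bigl((i+\sqrt d)/(d+\sqrt d)\bigr)^8$.*

*Proof.* Fix a transcript of everything the assistant sees. Let $(e,\beta_{x,e},\omega_{x,e})$ be the tag of the step 2 child of $x$ for edge $e$. Given the goal's edges and all secret signs, the probability of the transcript is its probability under fair coins times $\prod_xf_x$. Here, for $x$ of height $j$,

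$$f_x=1-\theta_j\,\mathbf 1[x\text{ live}]\;\omega_{x,e_j}\,\chi_x(\beta_{x,e_j}).$$

For a node $y$, let $W(y)$ be the average of $\mathbf 1[y\text{ live}]\prod_xf_x$ over the edges and secret signs. The probability that $y$ is live is the expectation of $W(y)$ over fair-coin transcripts.

First average over the signs of nodes that are not proper ancestors of $y$, deepest first. Each such factor averages to 1, because the liveness of a node does not depend on its own signs. The remaining average is a product along the path to $y$. A step from $x$, of height $j$, to a child tagged $(e,\beta,\omega)$ contributes

$$\frac1{2m}\bigl(1-\theta_j\,\omega\,\omega_{x,e}\,\mathbf 1[\beta=\beta_{x,e}]\bigr).$$

For a step 2 child this is $(1-\theta_j)/(2m)$. For a step 3 child it is at most $(1+\theta_j)/(2m)$ if the labeling chosen at $x$ satisfies $e$, and is $1/(2m)$ otherwise. At most half the edges are satisfied, so the sum over the children of $x$ is at most

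$$1-\frac{\theta_j}4\le\Bigl(1-\frac1{j+\sqrt d}\Bigr)^8.$$

Multiplying over $j=i+1,\dots,d$ bounds the sum of $W(y)$ over the nodes of height $i$, for every transcript. □

Let the *leakage* $L$ be the sum of $\theta_i^2$ over all biased choices. Each live internal node has exactly one such choice. In the ideal game, Lemma 1 gives

$$\Pr(\text{some leaf is live})\le\frac N{d^4},\qquad \mathbb E L\le N\sum_{i=1}^d\frac{1024\,(i+\sqrt d)^6}{(d+\sqrt d)^8}\le\frac{1024N}d.\tag{2}$$

The next lemma says that the key makes the real game behave like the ideal one while the leakage is small.

**Lemma 2.** *Let $F$ be the event that some leaf is live or $L\ge\lambda/4$. For either instance, the probabilities of $F$ in the real and ideal games differ by $o(1)$, uniformly over assistants.*

The proof is in Appendix A.

**Theorem 2.** *The lower bounds of Theorem 1 hold.*

*Proof.* For the biased instance take $N=\lfloor d\lambda/2^{14}\rfloor$. By (2) and Markov's inequality, $F$ has probability at most $1/4+o(1)$ in the ideal game.

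For the fair instance take $N=\lfloor d/2^{13}\rfloor$. A choice with bias $\theta$ has KL divergence at most $\theta^2$ from a fair coin. By the chain rule and (2), the biased ideal game has divergence at most $1/8$ from the fair ideal game, with edges and secret signs included. By Pinsker's inequality their total variation distance is at most $1/4$. So a live leaf has probability at most $1/4+o(1)$ in the fair ideal game, where $L=0$.

By Lemma 2, in both cases every assistant finishes within cost $N$ with probability at most $1/2$. On a yes instance, an assistant with ratio at most $N/20$ does so with probability at least $9/10$.

By (1), $N$ is $\Theta_\varepsilon(\log^2K/\log\log K)$ in the biased case and $\Theta_\varepsilon(\log K/\log\log K)$ in the fair case. An assistant with an asymptotically smaller ratio therefore distinguishes yes from no instances: simulate it on a random goal until its cost exceeds $N$. If it is efficient, this takes time $\exp(m^{O(\varepsilon)})$, where the implied constant depends only on the assistant. Since $\varepsilon$ is arbitrary, the theorem follows. □

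## 4. Solving HGMDPs

Assume $\mathrm{OPT}^+<\infty$. Fix an integer $2\le b\le K$, and let $\ell$ be the least integer with $b^\ell>2K$. Thus $\ell=O(\log_bK)$.

### 4.1 Overview

The assistant alternates between goal estimation and *phases* of action. At the start of a phase it computes the posterior $\nu$ and discards impossible goals. For a budget $B$, a linear program described below yields a plan and a value $\mathrm{val}(B)$. The assistant executes the plan for the least $B\in\{c_{\min},2c_{\min},4c_{\min},\dots\}$ with $\mathrm{val}(B)\ge1/300$, where $c_{\min}$ is the smallest cost.

Before each action of cost $c$, the phase *aborts* with probability $c/(B+c)$. The expected cost of the step is $B$ times this probability, so a phase costs at most $B$ in expectation. Conversely, by Jensen's inequality, a policy of expected cost at most $B$ under $g$ reaches $\bot$ before aborting with probability

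$$\mathbb E_g\prod_t\frac B{B+c_t}\ \ge\ \mathbb E_g\,e^{-\sum_tc_t/B}\ \ge\ 1/e.\tag{3}$$

Given the past, let $f$ be the probability that the phase ends the episode. Let $I$ be the mutual information, in nats, between the goal and the record of the phase.

**Lemma 3.** *Suppose that in every phase:*

*(a) $\mathrm{val}(B)\ge1/300$ whenever a single policy has expected cost at most $B$ from the current state for each goal in a set of $\nu$-mass at least $1/2$;*

*(b) the executed plan satisfies $\mathrm{val}(B)\le Af+A'I$, for fixed $A,A'\ge0$.*

*Then the assistant's expected cost is at most $1200\,(A+A'\ln K)\,\mathrm{OPT}^+$.*

*Proof.* From any phase onward, the expected sum of $f$ is at most 1 and that of $I$ is at most $\ln K$. By (b), the expected number of remaining phases is at most $J=300(A+A'\ln K)$.

Fix a policy $\pi$ and put $C_g=\max_{s\in S_g}C_g^\pi(s)$. The budget and posterior of phase $i$ satisfy $\nu_i\{g:C_g>B_i/2\}>1/2$. This follows from (a) and minimality if $B_i>c_{\min}$, and from $C_g\ge c_{\min}$ otherwise.

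For each $t$, the sequence $\nu_i\{g:C_g>t\}$ is a nonnegative martingale. It ever exceeds $1/2$ with probability at most $2\mu\{g:C_g>t\}$, and no phase with $B_i>2t$ occurs before it does. Hence

$$\mathbb E\sum_iB_i=2\int_0^\infty\mathbb E\,\#\{i:B_i>2t\}\,dt\le4J\sum_g\mu_gC_g.$$

Take the infimum over $\pi$. □

The uniformly random policy has $C_g\le2^{\mathrm{poly}(n)}$. So (a) also shows that each phase tries only polynomially many budgets.

### 4.2 Action Selection

Plans are computed in an auxiliary model.

**Definition 3.** *A* cover problem *has finitely many nodes $u$, each with goal sets $X(u)\subseteq V(u)$ satisfying $\nu(V(u))\ge1/b$. The start node has $V=G$ and $X=\emptyset$. There are weights $q(u'\mid u,a)\ge0$, positive only if $V(u')\subseteq V(u)$. Under goal $g$, action $a$ leads from $u$ to $u'$ with probability $q(u'\mid u,a)\mathbf 1[g\in V(u')]$, and the run ends with the remaining probability. Runs have bounded expected length. Visiting $u$* marks *the goals in $X(u)$.*

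For a fixed policy, each history has a *weight*, the product of its $q$'s and its action probabilities. This is its probability under every goal in the final set $V$. The goals marked for the first time at a given visit form a *cell*.

We use a linear program over policies that remember a few checkpoints, in the manner of Rohwedder and Zenklusen (2026). Our checkpoints are indexed by accumulated goal mass.

**Tokens.** Split goal $g$ into $\lceil K\nu_g\rceil$ tokens that share its mass equally. There are at most $2K$ tokens, each of mass at most $1/K$. At node $u$ a policy may take an ordinary action, stop, or *claim* a token of a goal in $X(u)$. A claim stays at $u$ and increments a counter, which runs from 0 to at most $b^\ell-1$. A token may be claimed repeatedly.

**Memory.** For $k\ge1$, let $b^{v(k)}$ be the largest power of $b$ dividing $k$, and call $k-b^{v(k)}$ the parent of $k$. This defines a tree rooted at 0, of depth at most $b\ell$. The subtree of $k$ is the interval from $k$ up to, but excluding, the next multiple of $b^{v(k)+1}$.

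After claim $k$, the memory lists the counter value, node and token of each claim on the tree path to $k$. The parent of $k+1$ lies on that path, so the list can be updated from its current contents. Write $M'\succeq M$ if the list $M$ is a prefix of $M'$.

**The program.** There is a nonnegative flow variable for each memory, node and move. Flow is conserved at each memory–node pair, with a unit source at the start. Ordinary actions transmit flow with coefficients $q$, and claims with coefficient 1. Let $y(M)$ be the total flow of claims that create memory $M$, and let $j(M)$ be its last token. We impose

$$\sum_{M'\succeq M,\ j(M')=j}y(M')\le y(M)\qquad\text{for every nonempty }M\text{ and every token }j.\tag{4}$$

The value val is the maximum of $\sum_My(M)\,\mathrm{mass}(j(M))$. With $U$ nodes, the program has size $(UK)^{O(b\ell)}$. The *plan* picks moves in proportion to their optimal flow at the current memory and node. It stops where there is no flow.

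**Lemma 4.** *Draw $g\sim\nu$.*

*(a) Every policy marks $g$ with probability at most* val.

*(b) Run the plan, and let $p$ be the $\nu$-mass of the cell of $g$ if $g$ is marked. Then*

$$\mathrm{val}\le\mathbb E\Bigl[\mathbf 1[g\text{ is marked}]\,\min\{\ell,\ 6+\log_b(1/p)\}\Bigr].$$

*Proof.* (a) Let the policy claim each token once, when its goal is first marked. Give each variable the total weight of the corresponding histories. Flow is conserved, and the objective is the probability of marking $g$. If the goal of $j$ lies outside $V$ at the last node of $M$, the left side of (4) is zero. Otherwise both sides are probabilities under that goal, and (4) holds because $j$ is claimed at most once.

(b) Restrict the flow to nodes with $g\in V$. It satisfies the equations for the plan's expected visit counts under $g$. These have a unique solution, since the chain is transient. Therefore val is the sum over tokens of their mass times their expected number of claims under their own goal.

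A token can be claimed only once its goal has been marked. So fix a history ending at a new cell of mass $p$, and consider the future contribution of that cell's tokens. The unused counter values split into consecutive subtrees whose roots have strictly increasing values of $v$ in $\{0,\dots,\ell-1\}$. We bound the contribution of each subtree in two ways.

First, it is at most $p$. Condition on the memory $M$ created at the subtree's root. This determines the plan's entire current state, and memories extending $M$ can arise in no other way. The weight of continuing to create $M'\succeq M$ is therefore $y(M')/y(M)$. By (4), each token is claimed at most once in expectation within the subtree.

Second, it is at most $b^{v+2}/K$. Fix a counter value. For each memory $M$ with that value, let $t(M)$ be the total weight of continuations that create $M$, and let $V_M$ be the set $V$ at its last node. For each goal, $\sum_Mt(M)\mathbf 1[g\in V_M]\le1$. Averaging over $\nu$ gives $\sum_Mt(M)\le b$. One counter value thus contributes at most $b/K$, and the subtree contains at most $b^{v+1}$ values.

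The cell contributes at most

$$\sum_{v=0}^{\ell-1}\min\{p,\ b^{v+2}/K\},$$

which is at most $\ell p$. Moreover $b^{\ell+1}/K\le b^3$, so $b^{v+2}/K$ exceeds $p$ for at most $4+\log_b(1/p)$ values of $v$. The other terms sum to at most $2p$.

Finally, the history's weight times $p$ is the probability that the true goal is first marked there. Summing over histories proves (b). □

### 4.3 Deterministic Agent Policies

The loss in Lemma 4(b) is large only for small cells. In a noiseless HGMDP, small cells are correspondingly informative.

**Theorem 3.** *For noiseless HGMDPs there is an assistant with expected cost $O(\log_bK)\,\mathrm{OPT}^+$ whose linear programs have size $n^{O(b^2\ell)}$.*

*Proof.* The cover problem has nodes $(s,V)$ and $(s,a,V)$. It starts at the current state with $V=G$. Action $a$ leads from $(s,V)$ to $(s,a,V)$ unless the phase aborts. If the transition at $(s,a)$ is goal independent, this node marks nothing and moves to $(s',V)$ by that transition.

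Otherwise partition $V$ into classes by successor state. A class is *heavy* if its $\nu$-mass is at least $1/b$, and *light* otherwise. The node $(s,a,V)$ marks the light classes and continues as follows.

- If exactly one class is heavy, all of $V$ moves to $(s',V)$, where $s'$ is that class's successor.
- Otherwise, each heavy class $C$ moves to $(s_C,C)$, where $s_C$ is its successor. The runs of the other goals end.

The node $(\bot,V)$ marks $V$ and has no ordinary actions. Each change of $V$ removes mass at least $1/b$, so $V$ is described by at most $b$ transitions. There are thus $n^{O(b)}$ nodes.

The assistant executes $a$ whenever the plan enters $(s,a,V)$. It ends the phase if the outcome belongs to a light class. Until the true goal is marked, the real run and the cover run have the same law. By (3) and Lemma 4(a), condition (a) of Lemma 3 holds.

The new posterior is $\nu$ conditioned on the set $C$ of goals consistent with the phase. Hence $I=\mathbb E\ln(1/\nu(C))$. If the true goal is first marked at $(\bot,V)$, the episode has ended. If it is first marked elsewhere, every goal in $C$ has produced the same outcomes. So $C$ lies in both the true goal's cell and its light class, and $\nu(C)\le\min\{p,1/b\}$. In that case

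$$6+\log_b(1/p)\le7\log_b(1/\nu(C)).$$

Lemma 4(b) now gives $\mathrm{val}\le\ell f+7I/\ln b$. Lemma 3 yields the factor $O(\ell+\log_bK)=O(\log_bK)$. □

### 4.4 Stochastic Agent Policies

Noisy evidence need not rule out any goal, so we replace the heavy class by a median transition. Write $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ for the squared Hellinger distance, and put

$$h_{gg'}(s,a)=H^2\bigl(P_g(\cdot\mid s,a),P_{g'}(\cdot\mid s,a)\bigr).$$

For each $(s,a)$, consider closed Hellinger balls that are centered at some $P_g(\cdot\mid s,a)$ and contain goals of $\nu$-mass at least $1/2$. Let $P_0(\cdot\mid s,a)$ be the center of one with least radius. Define $h_{g0}$ accordingly.

The cover problem has $V=G$ throughout. Unless the phase aborts, action $a$ in state $s$ draws $s'\sim P_0(\cdot\mid s,a)$ and an independent uniform $\xi\in[0,1]$. The next node is $(s',X)$ with $X=\{g:\xi<h_{g0}(s,a)\}$, except that $X=G$ when $s'=\bot$. There are polynomially many nodes. In execution, the assistant draws $\xi$ itself and uses the observed $s'$.

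**Lemma 5.** *Run any policy with aborts. Let $\kappa_g$ be its probability of marking $g$ under $P_0$, and $f_g$ its probability of reaching $\bot$ under $P_g$. Then*

$$f_g\le50\,\kappa_g,\qquad\sum_g\nu_g\kappa_g\le2f+12288\,I.$$

The proof is in Appendix B.

**Theorem 4.** *For arbitrary HGMDPs there is an assistant with expected cost $O(\log K\,\log_bK)\,\mathrm{OPT}^+$ whose linear programs have size $n^{O(b\ell)}$.*

*Proof.* Under the premise of Lemma 3(a), inequality (3) and Lemmas 4(a) and 5 give $\mathrm{val}\ge1/(100e)>1/300$. Lemmas 4(b) and 5 give $\mathrm{val}\le\ell(2f+12288I)$. Apply Lemma 3. □

With $b=\lceil\log_2K\rceil$, both assistants are efficient. Together with Theorem 2, this proves Theorem 1.

## 5. Discussion and Related Work

HGMDPs are also studied as latent MDPs. Chen, Daskalakis, Golowich, and Rakhlin (2024) give quasi-polynomial planning with small additive error when the models are statistically separated. Our guarantee is multiplicative and needs recoverability in place of separation. Ananthakrishnan, Bedaywi, Jordan, Russell, and Haghtalab (2026) treat repeated assistance games in which the human also learns, whereas our agent has a fixed policy.

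Following the majority outcome until something unusual happens is the approach of Gupta et al. (2017) for adaptive routing in metric spaces. Lim, Hsu, and Lee (2017) obtain a polylogarithmic ratio for the Bayesian Canadian traveler problem. These algorithms run in polynomial time, but assume deterministic motion and exact observations. The nearly squared-logarithmic hardness of Gupta et al. relies on having to rule out even extremely unlikely scenarios. Our assistant only has to finish the task, so Theorem 3 does not contradict that result.

The closest technical predecessor of Section 4.2 is the work of Rohwedder and Zenklusen (2026). They obtain a ratio logarithmic in the horizon for submodular MDPs, with policies that remember logarithmically many states. That work extends the deterministic result of Chekuri and Pál (2005). Lemma 4 adds the dependence on the mass of each cell, which is what keeps the two losses from multiplying.

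Saving a $\log\log$ factor by widening a recursion follows Grandoni, Laekhanukit, and Li (2019). Their matching lower bound for directed Steiner tree uses the Projection Games Conjecture, while Lemma 1 needs only constant soundness. With $b=\lceil K^\delta\rceil$, Theorem 3 gives ratio $O(1/\delta)$ with programs of size $n^{O(K^{2\delta}/\delta)}$. This parallels a result of Li, Liang, and Mussmann (2020) for uniform decision trees.

## 6. Summary and Future Work

We determined, up to constant factors, the quasi-polynomial-time approximability of recoverable HGMDPs. With a deterministic agent, the information gained offsets the loss from approximate planning. With a stochastic agent the two losses multiply, even if the agent's biases are vanishingly small.

The best polynomial-time ratios are not settled here. A recent polynomial-time logarithmic approximation for directed submodular orienteering ("Group Steiner Tree," 2026) suggests looking for a counterpart of Lemma 4(b) in that regime. It is also open which bound applies to agents that choose uniformly among a few acceptable actions.

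## Appendix A. Proof of Lemma 2

Make all choices fair once $L\ge\lambda/4$. This does not change the probability of $F$, and it ensures $L\le\lambda/4+1$.

Number the internal nodes in order of entry. There are at most $N(2m)^d$. In game $j$, the first $j$ nodes use real secret signs and the rest use ideal ones. Games $j-1$ and $j$ agree until node $j$ is entered. At that moment define:

- $Y$: the goal's edges and the transcript so far;
- $Y'$: the secret signs of the node's proper ancestors, the number of biased choices so far at each height, and whether a live leaf has occurred.

Each count is at most $\lambda d^2\le m^4$, so $Y'$ takes at most $m^{5d}$ values for large $m$. In both games, the indicator of $F$ is the same randomized function of $Y$, $Y'$, and the vectors and signs of node $j$.

We next bound the probability of guessing $z$. Given the edges and $z$, let $\Lambda_z$ be the density of the transcript so far with respect to fair coins. It is a product of factors $1\pm\theta_i$, one for each biased choice. Under fair coins, $\Lambda_z^2/\prod(1+\theta_i^2)$ is a martingale, so $\mathbb E\Lambda_z^2\le e^{\lambda/4+1}$. The best probability of guessing $z$ from $Y$ is therefore

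$$2^{-\lambda}\,\mathbb E\max_z\Lambda_z\le2^{-\lambda}\Bigl(\sum_z\mathbb E\Lambda_z^2\Bigr)^{1/2}\le2^{-\lambda/4}\le m^{-25d}.$$

Revealing $Y'$ raises this to at most $m^{-20d}$.

We use the generalized leftover hash lemma (Dodis, Ostrovsky, Reyzin, & Smith, 2008). Suppose $z$ can be guessed from side information with probability at most $\rho$. Then an independently seeded universal hash of $z$ to $k$ bits is within total variation $\frac12\sqrt{2^k\rho}$ of uniform, jointly with the seed and the side information.

The map $z\mapsto(\langle r_\beta,z\rangle)_{\beta\in\Sigma}$ is such a hash. So the probabilities of $F$ in consecutive games differ by $O(m^{-10d})$. The total difference is $O(N(2m)^dm^{-10d})=o(1)$. □

## Appendix B. Proof of Lemma 5

**Comparing two runs.** We first prove a standard type of Hellinger-process estimate (Jacod & Shiryaev, 2003). Run one policy under two transition models. Let $P$ and $Q$ be the laws of its record, including its own coins, and let $H=H(P,Q)$. Let $h_t$ be the squared Hellinger distance of the two transitions at step $t$, or zero after the run ends.

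Suppose an *alarm* rings at step $t$ with conditional probability $h_t$, independently of the next state. The policy may observe the alarms. If $a$ is the probability under $P$ of at least one alarm, we claim that

$$a/4\le H^2\le12a.\tag{5}$$

Let $Z_t$ be the square root of the likelihood ratio of $Q$ to $P$ before step $t$. Under $P$, step $t$ multiplies its conditional mean by $1-h_t$. Thus $Z$ is an $L^2$-bounded supermartingale with $\mathbb EZ_\infty=1-H^2$.

Let $\tau$ be the step of the first alarm, possibly infinite, and put

$$w=\mathbb E[Z_\tau;\tau<\infty]=\mathbb E\sum_t\mathbf 1[\tau\ge t]Z_th_t.$$

Telescoping $Z_t$ gives $H^2=\mathbb E\sum_tZ_th_t\ge w$. Telescoping $\mathbf 1[\tau\ge t]Z_t$ gives

$$H^2\le\mathbb E\sum_t\mathbf 1[\tau\ge t]Z_t\bigl(1-(1-h_t)^2\bigr)\le2w.$$

Optional stopping gives $\mathbb EZ_\tau^2\le1$ and $\mathbb EZ_\tau\ge1-H^2$, so $\mathbb E(Z_\tau-1)^2\le2H^2$. By Cauchy–Schwarz, $|w-a|\le H\sqrt{2a}$. Solving the two resulting quadratic inequalities proves (5).

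Now use fresh alarms that the policy ignores, and put $D=\min\{1,\sum_th_t\}$. Since $D/2\le1-\prod_t(1-h_t)\le D$, we get

$$\mathbb E_PD/8\le H^2\le12\,\mathbb E_PD.\tag{6}$$

Below, subscripts on $H$ and $D$ name the two models compared.

**The median is central.** Fix $(s,a)$, a goal $g$, and a set $E$ with $\nu(E)\ge3/4$. Put $r^2=\sum_{g'\in E}\nu_{g'}h_{gg'}(s,a)$. By Markov's inequality, the ball of radius $2r$ about $g$ has mass greater than $1/2$. The ball defining $P_0$ therefore has radius at most $2r$ and meets it. Hence $h_{g0}(s,a)\le16r^2$.

On a given run, take $E=\{g':D_{gg'}<1\}$. If $\nu(E)\ge3/4$, summing over the run gives

$$D_{g0}\le16\sum_{g'}\nu_{g'}D_{gg'}.$$

If $\nu(E)<3/4$, the same inequality holds because its right side exceeds 1. Take expectations under $g$ and apply (6) to both sides, obtaining $H_{g0}^2\le1536\sum_{g'}\nu_{g'}H_{gg'}^2$.

Let $\star$ denote the $\nu$-mixture of the laws of the record. Hellinger distance is Euclidean and $2H^2\le\mathrm{KL}$, so

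$$\sum_{g,g'}\nu_g\nu_{g'}H_{gg'}^2\le2\sum_g\nu_gH_{g\star}^2\le I.$$

It follows that $\sum_g\nu_gH_{g0}^2\le1536\,I$.

**Conclusion.** Under $P_0$, let $f_0$ be the probability of reaching $\bot$, and $a_g$ the probability that $\xi<h_{g0}$ at some step. Then $\max\{f_0,a_g\}\le\kappa_g\le f_0+a_g$. For any event, its probability under one law is at most twice that under another plus $4H^2$. With (5), this gives

$$f_g\le2f_0+48a_g\le50\kappa_g,\qquad\kappa_g\le2f_g+8H_{g0}^2.$$

Averaging the second inequality over $\nu$ proves the lemma. □

An implementation may use rational values in $[h/2,h]$ in place of each $h$. The inequality $H^2\le2w$ becomes $H^2\le3w$, and the median bound changes by a constant factor. The threshold $1/300$ is adjusted accordingly.
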